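# Generic Feasibility of Blind Perfect Reconstruction in Subsampled Multi-channel Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a signal can be recovered, up to scale, from periodically subsampled outputs of *unknown* generic finite impulse response (FIR) channels, with no sparsity or statistical model. A uniformly subsampled filter bank does not allow this, however many channels it has. We show that, for oversampled systems with long filters, lattice structure is the only obstruction. In any dimension, the channels are identifiable if and only if the total sampling rate exceeds one and the differences between sampling instants generate the whole grid. For a one-dimensional pattern shared by all channels, we give a length requirement that does not depend on the period. If known channels need $G$ taps, then unknown channels need at most $3G-4$, and this is best possible for every $G\ge9$. Finally, a $D$-fold subsampled bank with long filters becomes blindly invertible once $D^2$ samples are added next to the grid, and not before.

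## I. Introduction

### A. Blind reconstruction in multi-channel systems

Consider a filter bank (FB) with $C$ channels, $D$-fold subsampling, and generic analysis filters of length $m_h$. If $C>D$, $m_h\ge D$, and the filters are known, an FIR synthesis bank achieves perfect reconstruction (PR) [2]. Sharif and Bresler [1] studied how short that bank can be. One of their motivations was *blind* PR, in which the analysis filters are unknown, as they are in parallel magnetic resonance imaging (MRI) and super-resolution.

Without subsampling, the blind problem is classical. Two generic channels are determined up to scale by their outputs [3], [4], and there are corresponding results for images [5].

### B. The role of subsampling

A uniformly subsampled FB is a time-invariant system with $D$ inputs, so it inherits the mixing ambiguity of such systems [6]. In blind super-resolution this ambiguity is handled by regularization [7]. In MRI it is avoided by acquiring a fully sampled calibration block [8], although irregular sampling without such a block also works in experiments [9].

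Guarantees for subsampled data are available for sparse signals [10] and for sparse filters observed through their Fourier transforms [11]. There are also algorithms for channels that are pure gains and delays [12], and for identifying linear systems from records with missing samples [13]. To our knowledge, the periodic patterns that permit blind PR with general FIR channels have not been characterized.

### C. Present work

It is noted in [1] that periodic nonuniform subsampling can be rewritten as uniform subsampling of a larger bank. The larger bank consists of shifted copies of the same filters, and we show that this structure decides the blind problem. We address three questions for generic channels.

**[Q.1]** *Feasible patterns:* Which periodic sampling patterns determine the channels?

**[Q.2]** *Filter length:* How much longer must the filters be when they are unknown?

**[Q.3]** *Repairing a uniform FB:* How many additional samples remove its ambiguity?

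Section II reduces identifiability to a linear condition. Section III answers Q.1, Sections IV and V answer Q.2, and Section VI answers Q.3. Section VII gives examples, and Section VIII concludes. The lemmas are proved in the Appendix.

## II. Preliminaries

### A. Notations and setup

Signals are arbitrary complex sequences on $\mathbb Z^d$, and intervals are intervals of integers. We write $\delta_\tau$ for the unit pulse at $\tau$, $(u)_+=\max(u,0)$, and $n=m_h-1$. A *bank* $h=(h_1,\dots,h_C)$ consists of filters supported in $[0,n]^d$, with transforms $H_i(z)=\sum_u h_i[u]z^u$. A property is *generic* if it holds outside a proper algebraic set of banks.

Channel $i$ is sampled on a nonempty set $\Omega_i=\Sigma_i+M\mathbb Z^d$, where $M\ge2$ and $\Sigma_i\subseteq[0,M-1]^d$. The data are
$$T_hx=\big((h_i*x)|_{\Omega_i}\big)_{i=1}^C .$$
Put $N=M^d$ and $P=\sum_i|\Sigma_i|$. The *oversampling factor* is $\theta=P/N$. The *difference lattice* $\Lambda$ is the group generated by all $t-t'$ with $t,t'$ in the same $\Omega_i$. The FB of [1] has $\theta=C/D$ and $\Lambda=D\mathbb Z$.

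An input $x$ is *rich* if no nonzero finitely supported $a$ satisfies $\sum_j a[j]x[j+Mk]=0$ for all $k\in\mathbb Z^d$. An input whose samples are independent and have densities is rich with probability 1. To see this, test each finite support $F$ on $|F|$ disjoint translates.

**Definition.** A bank $h$ is *identifiable* if, for every rich $x$, every bank $g$ and every signal $x'$, the equality $T_gx'=T_hx$ implies $g\in\mathbb Ch$. It *admits blind PR* if, in addition, $T_h$ has an FIR left inverse, meaning that each $x[j]$ is a finite linear combination of the data.

Under blind PR, the data determine both $h$ and $x$ up to reciprocal scale factors.

### B. Identifiability in polyphase domain

A *parity check* of $h$ is a finitely supported $w$ such that
$$\sum_{i}\sum_{t\in\Omega_i}w_i[t]\,h_i[t-j]=0\qquad\text{for all }j. \tag{1}$$
A data sequence lies in the range of $T_h$ exactly when every parity check annihilates it. Indeed, such data define a linear functional on the span of the rows of $T_h$, and any extension to all finitely supported sequences is an input.

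Let $\mathcal A_h(z)$ be the $P\times N$ polyphase matrix of $T_h$. Parity checks are its Laurent polynomial left null vectors. Call $h$ *regular* if $\mathcal A_h$ has the largest rank, over the rational functions, attained by any bank. Generic banks are regular. Define the linear space
$$\mathcal N(h)=\{g:\ \text{every parity check of }h\text{ is a parity check of }g\}.$$
Thus $g\in\mathcal N(h)$ exactly when the columns of $\mathcal A_g$ lie in the rational column space of $\mathcal A_h$.

**Lemma 1.** *(i) Let $h$ be regular and $x$ rich. If $T_gx'=T_hx$, then $g\in\mathcal N(h)$. Conversely, such an $x'$ exists for every regular $g\in\mathcal N(h)$. Hence $h$ is identifiable if and only if $\dim\mathcal N(h)=1$.*

*(ii) Suppose one regular bank, with taps in some field containing $\mathbb C$, has $\dim\mathcal N=1$ over that field. Then generic banks are identifiable.*

Part (i) is the principle of the subspace method [4], and it gives an algorithm. Choose a finite window that supports a basis of the left null space of $\mathcal A_h$. Stack the data from its translates by $M\mathbb Z^d$ as columns. After finitely many columns, the left null vectors are exactly the parity checks in the window. Solving (1) for the taps then yields $\mathcal N(h)$. Part (ii) is the one-example test used in [1].

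## III. Sampling Patterns for Blind PR: Generic Necessary and Sufficient Condition

### A. Statement of the result

**Proposition 1 (feasible patterns).** *Let $m_h\ge2M^{d+2}$. If*
$$\theta>1\qquad\text{and}\qquad\Lambda=\mathbb Z^d,$$
*then a generic bank is identifiable and $T_h$ is injective on $\ell^2(\mathbb Z^d)$. For $d=1$, the bank admits blind PR. If either condition fails, a generic bank is not identifiable.*

### B. Proof of the feasible-pattern proposition

Let $U=\{\omega\in\mathbb C^d:\omega_1^M=\dots=\omega_d^M=1\}$. For finitely supported $x$, the restriction of $h_i*x$ to $\sigma+M\mathbb Z^d$ has transform $N^{-1}\sum_{\omega\in U}\omega^{-\sigma}H_i(\omega z)X(\omega z)$. Define the modulation matrix
$$\mathcal M_h(z)=\big[\omega^{-\sigma}H_i(\omega z)\big]_{(i,\sigma),\,\omega}.$$
It equals $\mathcal A_h(z_1^M,\dots,z_d^M)$ up to left and right factors that are independent of $h$ and invertible on $(\mathbb C\setminus\{0\})^d$.

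**Lemma 2.** *Let $m_h\ge M$ and let $h$ be generic. If $\theta\le1$, then $\mathcal M_h$ has full row rank. If $\theta>1$, it has full column rank, and its maximal minors have no common factor other than monomials.*

*Necessity.* If $\theta\le1$, there is no nonzero parity check, so $\mathcal N(h)$ contains every bank.

Suppose $\Lambda\ne\mathbb Z^d$. Pick $\sigma_i\in\Omega_i$ and a nonconstant, nowhere zero, $\Lambda$-periodic sequence $\chi$. Then
$$g_i[u]=\chi[\sigma_i-u]\,h_i[u],\qquad x'[j]=x[j]/\chi[j]$$
produce the same data. The box $[0,n]^d$ meets every coset of $\Lambda$, so generically $g\notin\mathbb Ch$.

*Sufficiency.* The statements about inverting $T_h$ follow from Lemma 2. A nonzero minor vanishes only on a null subset of the unit torus, and for $d=1$ the minors satisfy a Bézout identity. It remains to show that each $g\in\mathcal N(h)$ is a multiple of $h$.

*Step 1: on each translate of the pattern, $g$ is a filtered copy of $h$.* Fix $\tau\in\mathbb Z^d$. The polyphase vector of $T_g\delta_\tau$ lies in the rational column space of $\mathcal A_h$. Hence there is a rational function $A_\tau$ with
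$$\mathcal M_h(z)\,\big[\omega^\tau A_\tau(\omega z)\big]_\omega=\mathcal M_g(z)\,[\omega^\tau]_\omega .$$
By Cramer's rule, for every maximal minor $\mu$ of $\mathcal M_h$, the product $\mu A_\tau$ is a polynomial of degree at most $Nn$ in each variable. By Lemma 2, $A_\tau$ is a Laurent polynomial. Its coefficient sequence $a_\tau$ satisfies
$$g_i=a_\tau*h_i\quad\text{on }\Omega_i-\tau,\qquad i=1,\dots,C. \tag{2}$$

*Step 2: these filters are short.* Put $R=N(M-1)$. Lemma 2, applied to banks supported in $[0,M-1]^d$, gives a maximal minor containing a monomial with all exponents at most $R$. Shifting those banks to the opposite corner of $[0,n]^d$ gives a monomial of the same minor with all exponents at least $Nn-R$. Both coefficients are polynomials in the taps, so both are generically nonzero. Comparing the lowest and highest exponents of each variable in $\mu A_\tau$ shows that $a_\tau$ is supported in $[-R,R]^d$.

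*Step 3: these filters coincide.* For generic $h_i$, no nonzero $b$ supported in $[-R,R]^d$ makes $b*h_i$ vanish on a coset of $M\mathbb Z^d$. This is a full-rank condition, so one example proves it. Take
$$h_i=\sum_{k\in[0,M-1]^d}\delta_{(2R+1)k},$$
which fits in $[0,n]^d$. Since $2R+1\equiv1\pmod M$, the sequence $b*h_i$ consists of disjoint copies of $b$, one in each phase modulo $M$. Every coset therefore sees every entry of $b$.

If $\tau-\tau'=t-t'$ with $t,t'\in\Omega_i$, then $\Omega_i-\tau$ and $\Omega_i-\tau'$ share a coset of $M\mathbb Z^d$. By (2), $a_\tau=a_{\tau'}$. Since $\Lambda=\mathbb Z^d$, all the $a_\tau$ equal one filter $a$, and $g_i=a*h_i$ everywhere. Both $g_i$ and $h_i$ are supported in $[0,n]^d$, and $h_i$ fills this box. Thus $a$ is a multiple of $\delta_0$. ∎

## IV. Analysis Filter Length for Blind PR: Generic Sufficient Condition

The length in Proposition 1 grows with the period. We now remove this dependence for $d=1$ when all channels share one pattern $\Omega$, as the coils do in MRI. Throughout this section, $\theta>1$.

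### A. Statement of the result

List $\Omega$ as $\dots<t_k<t_{k+1}<\dots$, and put
$$\gamma_k=t_{k+1}-t_k,\qquad \xi_k=t_k-Ck .$$
The sequence $\xi_k$ drops by $P-M>0$ over each period. The condition $\Lambda=\mathbb Z$ says that the gaps $\gamma_k$ have greatest common divisor 1.

**Definition.** The *effective gap* is
$$G=1+\max_I\big(|I|-C\,|I\cap\Omega|\big)=C+\max_{k<l}(\xi_l-\xi_k), \tag{3}$$
where $I$ ranges over finite intervals, including the empty one.

The two expressions agree because it suffices to consider $I=(t_k,t_l)$. Every gap is at most $G$. If no gap exceeds $C$, then $G$ is simply the largest gap. Lemma 3 below shows that *known* generic channels admit PR exactly when $m_h\ge G$.

**Proposition 2 (sufficient length).** *Let $\Omega\neq\mathbb Z$ be periodic, with $\theta>1$ and $\gcd_k\gamma_k=1$. A generic bank admits blind PR whenever*
$$m_h\ \ge\ 2G+\min(C,G)-4 .$$
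*In particular, $m_h\ge3G-4$ suffices.*

### B. Proof of the sufficient-length proposition

We construct one bank to which Lemma 1(ii) applies. Let $q$ be an indeterminate, and let $\operatorname{ord}$ denote the order at $q=0$ on $\mathbb C(q)$, with $\operatorname{ord}0=\infty$. Index the channels modulo $C$, and define
$$c[u]=\begin{cases}q^{u^2},&0\le u\le n,\\0,&\text{otherwise,}\end{cases}\qquad h^\circ_i[u]=\begin{cases}c[u],&u\equiv i\pmod C,\\0,&\text{otherwise.}\end{cases}$$
Isolating terms by convex exponents is a known device for superregular matrices [14] and in tropical dimension counts [15].

**Lemma 3.** *If $m_h<G$, no $T_h$ is injective. Let $m_h\ge G$, and let $\alpha<\beta$ satisfy*
$$\xi_\alpha=\max_{l\ge\alpha}\xi_l,\qquad \xi_\beta=\min_{l\le\beta}\xi_l,\qquad \xi_\alpha-\xi_\beta\ge m_h .$$
*Then, for $h^\circ$ and for generic $h$, the samples at $t_\alpha,\dots,t_\beta$ determine $x$ on $[t_\alpha-n,t_\beta]$. Consequently, these banks have FIR left inverses and are regular.*

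*Reduction to $3\le C\le G$.* The hypotheses give $C,G\ge2$ and $m_h\ge G$. By Lemma 3, only identifiability remains to be shown.

Suppose $C>G$, so that $G$ is the largest gap. Some gap is smaller than $G$, because the gcd is 1. The first $G$ channels therefore form an oversampled system with the same effective gap. The proposition for that system gives $g_i=\lambda h_i$ on those channels and $x=\lambda x'$. On every other channel, $(g_i-\lambda h_i)*x$ vanishes on $\Omega$, and richness gives $g_i=\lambda h_i$. We may thus assume $C\le G$.

Suppose $C=2$. A nonzero parity check exists because $P>M$. Any $g$ sharing it satisfies the cross relation $h_1*g_2=h_2*g_1$ of [3]. Generic $H_1,H_2$ are coprime of degree $n$, so $g\in\mathbb Ch$.

From now on, $3\le C\le G$ and $m_h\ge2G+C-4$.

*A graph on the taps.* Define the margins
$$e_k^-=\xi_k-\min_{l\le k}\xi_l,\qquad e_k^+=\max_{l>k}\xi_l-\xi_{k+1}.$$
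They are nonnegative, and (3) gives
$$e_k^-+\gamma_k+e_k^+\le G. \tag{4}$$
Let $\Gamma$ be the graph on $[0,n]$ that joins $p$ to $p+\gamma_k$ whenever $p\ge e_k^-$ and $p+\gamma_k\le n-e_k^+$.

For a bank $g$ and $0\le s<C$, put $f_s[u]=g_{u\bmod C}[u-s]$. The sequence $f_s$ is supported in $[s,s+n]$, and together these sequences contain every tap of $g$. The next lemma attaches to each edge a parity check whose dominant terms sit at the two endpoints.

**Lemma 4.** *For every edge $p<p'$ of $\Gamma$ there is a finitely supported $v:\mathbb Z\to\mathbb C(q)$ with the following properties.*

*(a) The sequence $v$ vanishes strictly between $p$ and $p'$, and for all $u$,*
$$\operatorname{ord}v[u]+u^2\ge 2C\operatorname{dist}(u,[p,p']),$$
*with equality at $u=p$ and $u=p'$.*

*(b) If $g\in\mathcal N(h^\circ)$, then $\sum_u v[u]\,f_s[u+Cm]=0$ for all $s$ and all $m\in\mathbb Z$.*

The connectivity of $\Gamma$ rests on a classical result. A finite word has *period* $\pi$ if its letters at distance $\pi$ are equal.

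**Theorem 1** (Fine and Wilf [16])**.** *A word with periods $\pi,\pi'$ and length at least $\pi+\pi'-\gcd(\pi,\pi')$ has period $\gcd(\pi,\pi')$.*

**Lemma 5.** *Put $\ell=G+C-2$. For $\ell\le\ell'\le m_h$, the first $\ell'$ vertices of $\Gamma$ induce a connected subgraph, and so do the last $\ell'$.*

*Completion of the proof.* Let $g\in\mathcal N(h^\circ)$. After subtracting a multiple of $h^\circ$, we may assume $f_0[0]=0$. Every $f_s$ is then supported in $[1,n+C-1]$. Suppose that some $f=f_s$ is nonzero. Put
$$\ell_0=\ell-\tfrac12,\qquad \Phi(u)=u^2-2C(u-\ell_0)_+ .$$
Let $Q$ be the nonempty set on which $\operatorname{ord}f[u]-\Phi(u)$ attains its minimum $\eta$. Neither $0$ nor $n+C$ belongs to $Q$.

Take an edge with $p'<\ell$, and use Lemma 4(b) with $m=0$. The term indexed by $u$ has order
$$\big(\operatorname{ord}v[u]+u^2\big)-2C(u-\ell_0)_++\big(\operatorname{ord}f[u]-\Phi(u)\big).$$
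For $u\notin[p,p']$ we have $\operatorname{dist}(u,[p,p'])>(u-\ell_0)_+$, so this order exceeds $\eta$. For $u\in\{p,p'\}$ it is at least $\eta$, with equality exactly when $u\in Q$. A vanishing sum cannot have a unique term of least order. Therefore $p\in Q$ if and only if $p'\in Q$. Since $0\notin Q$, Lemma 5 shows that $Q$ misses $[0,\ell-1]$.

Next take an edge with $p\ge\ell-C$, and use $m=1$. We have
$$\Phi(u+C)=u^2-2C(\ell_0-C-u)_++(2C\ell_0-C^2),$$
and $\operatorname{dist}(u,[p,p'])>(\ell_0-C-u)_+$ for $u\notin[p,p']$. The same argument shows that $p+C\in Q$ if and only if $p'+C\in Q$. The interval $[\ell-C,n]$ has $m_h-G+2\ge\ell$ vertices, so it is connected by Lemma 5. Since $n+C\notin Q$, the set $Q$ misses $[\ell,n+C]$.

Thus $Q$ is empty, a contradiction. Hence $\dim\mathcal N(h^\circ)=1$, and Lemma 1(ii) applies. ∎

## V. Tightness of the Sufficient Length

**Proposition 3 (tightness).** *Let $G\ge9$, $C=G$, $M=2G-1$, and $\Omega=\{0,G\}+M\mathbb Z$. This pattern is oversampled, has coprime gaps $G$ and $G-1$, and has effective gap $G$. Nevertheless, a generic bank is not identifiable when*
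$$2G+1\le m_h\le3G-5 .$$

*Proof.* Write $m_h=M+r$, where $2\le r\le G-4$, and regard $h$ as a $\mathbb C^C$-valued sequence. For $0\le u<r$, let $a_u$ be an unknown scalar filter supported in $[u-G+2,\ u+G-1-r]$. Put $a_{-1}=a_r=0$, and impose
$$(a_{u-1}*h)[u+G-1]=(a_u*h)[u+G-1],\qquad 0\le u\le r. \tag{5}$$
There are $r(2G-2-r)$ unknowns and $(r+1)G$ equations. Their difference is
$$r(G-2-r)-G\ \ge\ 2(G-4)-G>0,$$
so (5) has a nonzero solution.

The sequence $a_u*h$ is supported in $[u-G+2,\ u+M+G-2]$. This interval meets the class of $u$ modulo $M$ only at $u$ and $u+M$. It meets the classes of $u+G-1$ and $u+G$ only at those two points. Define $g$ to equal $a_u*h$ on the class of $u$ for $0\le u<r$, and on the class of $u+G-1$ for $0\le u\le r$. These classes are distinct. Set $g=0$ on all other classes. Then $g$ is supported in $[0,n]$.

Each translate of $\Omega$ is a pair of classes, and the class of $u$ is paired with those of $u+G-1$ and $u+G$. By (5), $g=a_u*h$ on both translates containing $u$, for $0\le u<r$. On every other translate $g$ vanishes. Indeed, for $0<u<r$ the class of $u+G-1$ is paired only with those of $u-1$ and $u$, while for $u=0$ and $u=r$ the sequence $g$ vanishes on that class.

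It follows that every $T_g\delta_\tau$ lies in the range of $T_h$, so $g\in\mathcal N(h)$. Since some $a_u\ne0$ and $T_h$ is injective by Lemma 3, we have $g\ne0$. Finally, $g[G-1]=0\ne h[G-1]$, so $g\notin\mathbb Ch$. ∎

Thus $3G-4$ in Proposition 2 cannot be lowered by even one tap.

## VI. Uniform Filter Banks: Minimum Number of Additional Samples

### A. Statement of the result

Return to the FB of [1], with $C>D\ge2$ and all channels sampled on $D\mathbb Z$. Add $K$ scalar samples $(h_{i_\nu}*x)[\tau_\nu]$, $\nu=1,\dots,K$, at instants $\tau_\nu\equiv1\pmod D$. Assume that each channel receives at most $K_0\ge1$ of them, and that those on one channel are at least $4D$ apart.

**Proposition 4 (additional samples).** *Let $m_h\ge4K_0D^2$, and let all taps and input samples be independent with densities on $\mathbb C$. With probability 1, the data determine $h$ and $x$ up to scale if $K\ge D^2$, and determine neither if $K<D^2$.*

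In particular, $\lceil D^2/C\rceil$ additional instants suffice if all channels are sampled there. This number does not grow with the filter length.

### B. Proof of the additional-sample proposition

Put $W_m=[Dm-n,Dm]$. Let $\mathcal X$ be the set of $\mathbb Z\times\mathbb Z$ matrices with $X[i+D,j+D]=X[i,j]$ such that $X[i,j]=0$ whenever some $W_m$ contains $i$ but not $j$. The following lemma is the known multi-input ambiguity [6], in the form needed here.

**Lemma 6.** *The set $\mathcal X$ is an algebra of dimension $D^2$, and its elements vanish for $|i-j|\ge D$. For generic $h$ and rich $x$, the pairs $(g,x')$ that produce the same data on $D\mathbb Z$ are exactly those with $T_g=T_hX$ and $x'=X^{-1}x$, where $X$ is a unit of $\mathcal X$.*

Let $(Sx)[j]=x[j+1]$. Let $\mathcal O$ be the set of matrices $XSX^{-1}$, where $X$ ranges over the units of $\mathcal X$, and let $\mathcal Z$ be its linear span. Define linear functionals on $\mathcal Z$ by
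$$\varphi_\nu(Y)=(h_{i_\nu}*Yx)[\tau_\nu-1].$$
Since $\tau_\nu-1\in D\mathbb Z$, a pair from Lemma 6 satisfies
$$(g_{i_\nu}*x')[\tau_\nu]=(g_{i_\nu}*Sx')[\tau_\nu-1]=\varphi_\nu(XSX^{-1}).$$
The pair therefore explains the additional samples exactly when $Y=XSX^{-1}$ solves
$$\varphi_\nu(Y)=\varphi_\nu(S),\qquad\nu=1,\dots,K. \tag{6}$$

An element of $\mathcal X$ that commutes with $S$ is Toeplitz. Its rows $0$ and $-n$ are supported in $W_0$, which forces it to be scalar. Hence $\mathcal O$ is irreducible of dimension $D^2-1$. A nonscalar $X$ gives $g\notin\mathbb Ch$ by injectivity of $T_h$, and $x'\notin\mathbb Cx$ by richness. We must therefore decide whether (6) has a solution $Y\in\mathcal O\setminus\{S\}$.

*The functionals are generic.* We claim that, for almost every $x$, the linear map $h\mapsto(\varphi_\nu)_\nu$ is onto $(\mathcal Z^*)^K$. It suffices to treat one channel. If the claim fails, there are $Z_\nu\in\mathcal Z$, not all zero, with
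$$\sum_\nu(Z_\nu x)[\tau_\nu-1-u]=0,\qquad0\le u\le n,$$
where $\nu$ runs over the samples of that channel. Choose $u_0\in[0,D-1]$ such that row $-u_0$ of some $Z_\nu$ is nonzero.

Row $\tau_\nu-1-u_0$ of $Z_\nu$ is supported within distance $2D-2$ of $\tau_\nu-u_0$. These neighborhoods are disjoint, and their union $F$ has at most $4K_0D$ points. Taking $u=u_0+Db$ shows that the matrix $\big[x[j-Db]\big]_{j\in F,\ 0\le b<|F|}$ is singular. Its determinant is a nonzero polynomial in $x$, because for $x[j]=q^{j^2}$ the diagonal gives the unique term of least order. Only finitely many sets $F$ occur, and the claim follows.

Thus, given $x$, the tuple $\varphi=(\varphi_\nu)$ has a density, and it suffices to consider generic $\varphi$.

*The case $K\ge D^2$.* For each $Y\ne S$, (6) imposes $K$ independent conditions on $\varphi$. Since $K>\dim\mathcal O$, a generic $\varphi$ admits no such $Y$.

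*The case $K<D^2$.* By appending generic functionals, we may assume $K=D^2-1$. Let $\zeta\ne1$ satisfy $\zeta^D=1$. Taking $X=\operatorname{diag}(\zeta^{-j})$ shows that $\zeta S\in\mathcal O$. Every $Y\in\overline{\mathcal O}$ satisfies $Y^D=S^D$, so $0\notin\overline{\mathcal O}$, although $0$ lies on the line through $S$ and $\zeta S$. Hence $\overline{\mathcal O}$ is not an affine subspace, and its degree is at least two.

A generic affine subspace of codimension $K$ therefore meets $\mathcal O$ in at least two points. So, for generic $(Y_0,\varphi)\in\mathcal O\times(\mathcal Z^*)^K$, the equation $\varphi(Y)=\varphi(Y_0)$ has a second solution in $\mathcal O$. Conjugation acts linearly on $\mathcal Z$ and transitively on $\mathcal O$, so the same holds for $Y_0=S$ and generic $\varphi$. ∎

## VII. Examples and Further Observations

- *Different rates can replace calibration.* Three channels subsampled by 2, 3 and 5 have $\theta=31/30$ and $\Lambda=\mathbb Z$, so long generic filters admit blind PR. No number of channels subsampled by even factors does.

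- *Fewer samples can be better.* Four channels sampled on $3\mathbb Z$ are not identifiable. Lengthen one gap from 3 to 4 in each period, keeping as many gaps of 3 as desired, but at least one. The sampling rate falls and $G=4$, so generic filters admit blind PR for all $m_h\ge8$.

- *In two dimensions, one irregularity may not suffice.* Sample five channels on $2\mathbb Z\times2\mathbb Z$. Adding points periodically from one other coset leaves $\Lambda\ne\mathbb Z^2$. Adding one point per period from each of two other cosets makes generic filters with large support identifiable.

## VIII. Summary and Conclusions

For long generic filters, oversampling and a full difference lattice are necessary and sufficient for blind identification, in any dimension. For a shared one-dimensional pattern, $3G-4$ taps suffice for blind PR, compared with $G$ for known channels, and this bound is sharp for $G\ge9$. A uniform FB needs exactly $D^2$ additional samples in the setting of Proposition 4.

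All results concern noiseless data and a known filter support. The length assumptions of Propositions 1 and 4 have not been optimized, and we have not determined the shortest sufficient data record.

## Appendix: Proofs of Lemmas

### Proof of Lemma 1

(i) Suppose $T_gx'=T_hx$. Each parity check of $g$, together with its translates by $M\mathbb Z^d$, annihilates $T_hx$. By richness it is a parity check of $h$. The left null space of $\mathcal A_g$ is thus contained in that of $\mathcal A_h$. The latter has the smallest possible dimension, so the two are equal.

Conversely, a regular $g\in\mathcal N(h)$ has the same parity checks as $h$, so $T_g$ and $T_h$ have the same range. The regular banks form a nonempty Zariski-open subset of $\mathcal N(h)$, which gives the last assertion.

(ii) Let $r$ be the maximal rank. For regular $h$, we have $g\in\mathcal N(h)$ exactly when appending any one column of $\mathcal A_g$ to $\mathcal A_h$ leaves all minors of size $r+1$ zero. This is a finite linear system $L(h)g=0$ whose coefficients are polynomials in $h$. The example shows that some minor of $L$ of size $Cm_h^d-1$ is a nonzero polynomial. ∎

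### Proof of Lemma 2

Let $r_i(E)$ be the rank of the columns indexed by $E\subseteq U$ in $[\omega^{-\sigma}]_{\sigma\in\Sigma_i,\,\omega\in U}$. This matrix has a column basis $J$ of size $|\Sigma_i|$, and every translate $\omega J$ is also a basis. Averaging $|E\cap\omega J|$ over $\omega\in U$ gives $r_i(E)\ge|E||\Sigma_i|/N$, a rank form of the discrete uncertainty principle [17]. Hence $\sum_ir_i(E)\ge\theta|E|$.

Fix $z\in(\mathbb C\setminus\{0\})^d$. Since $m_h\ge M$, the values $H_i(\omega z)$ are independent linear functions of $h$. For a nonzero vector $y$ with support $E$, the equation $\mathcal M_h(z)y=0$ imposes $\sum_ir_i(E)$ independent conditions on $h$. Up to scale, such vectors have $|E|-1$ parameters. The banks with dependent columns at $z$ therefore have codimension at least 1 if $\theta=1$, and at least 2 if $\theta>1$.

For $\theta>1$, it follows that a generic $\mathcal M_h$ loses rank only on a set of $z$ of codimension at least 2. This excludes a nonmonomial common factor. For $\theta=1$, the matrix is generically nonsingular. For $\theta<1$, add channels with one coset each until $\theta=1$. The original rows are then among the rows of a nonsingular matrix. ∎

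### Proof of Lemma 3

Suppose $m_h<G$, and let $I$ attain the maximum in (3). There are $|I|-n>C|I\cap\Omega|$ indices $j$ with $[j,j+n]\subseteq I$. The corresponding inputs affect only samples in $I$, so $T_h$ has a nonzero kernel.

Now let $m_h\ge G$. For $t_\alpha-n\le j\le j'\le t_\beta$, put $I=[j,j'+n]\cap[t_\alpha,t_\beta]$. We claim that
$$C\,|I\cap\Omega|\ge j'-j+1. \tag{7}$$
There are three cases.

- If neither end of $[j,j'+n]$ is cut off, (3) gives $C|I\cap\Omega|\ge|I|-n$.
- If exactly one end is cut off, the extremal property of $\alpha$ or $\beta$ gives $C|I\cap\Omega|\ge|I|\ge j'-j+1$.
- If both ends are cut off, then $C|I\cap\Omega|=t_\beta-t_\alpha+\xi_\alpha-\xi_\beta+C\ge t_\beta-t_\alpha+m_h$.

Each case gives (7).

For $h^\circ$, the system splits according to the residue of the input index $j$ modulo $C$. Each part has one row for each instant $t$, with entries $c[t-j]$. Given a set of its columns, split the union of their intervals $[j,j+n]$ into maximal intervals $[j,j'+n]$. Each maximal interval accounts for at most $(j'-j)/C+1$ columns. By (7), it contains at least that many rows. Hall's marriage theorem now gives a square submatrix that uses all columns and has a nonzero term in its determinant.

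If $t<t'$ are matched to $j'>j$, respectively, then exchanging the partners keeps both entries nonzero and strictly lowers the total order. The order-preserving matching is thus the unique term of least order, and the determinant is nonzero. Full column rank for $h^\circ$ implies it generically.

Finally, indices with the two extremal properties exist and recur periodically. We can therefore choose a window that covers a full period, and its translates give an FIR left inverse. ∎

### Proof of Lemma 4

Let the edge be $p'=p+\gamma_k$. For $l\in\mathbb Z$, put
$$j_l=t_k-p+C(l-k),\qquad p_l=t_l-j_l=p+\xi_l-\xi_k .$$
Let $\alpha\le k$ be the largest index with $p_\alpha>n-C$. Let $\beta>k$ be the smallest index with $p_\beta<0$. For $\alpha\le l<\beta$ we have
$$0\le t_l-j_l<t_{l+1}-j_l=p_{l+1}+C\le n. \tag{8}$$
The first inequality follows from $p\ge e_k^-$ when $l\le k$, and from the choice of $\beta$ otherwise. The last follows from $p'\le n-e_k^+$ when $l\ge k$, and from the choice of $\alpha$ otherwise. Also, $c[t_r-j_l]=0$ whenever $\alpha\le r\le\beta$ and $l\notin[\alpha,\beta-1]$.

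Define integers $\psi_r,\mu_r$ by $\psi_k=0$ and
$$\mu_r=\psi_r+(t_r-j_r)^2=\psi_{r+1}+(t_{r+1}-j_r)^2 .$$
Put $E(r,l)=\psi_r+(t_r-j_l)^2-\mu_l$. Then
$$E(l,l)=0,\qquad E(r+1,l)-E(r,l)=2C\gamma_r(r-l).$$
Summing these differences gives
$$E(r,l)\ge2C\operatorname{dist}(t_r,[t_l,t_{l+1}]),\quad\text{with equality for }r=l,\ l+1. \tag{9}$$

Consider the matrix $\big[q^{\psi_r-\mu_l}c[t_r-j_l]\big]$, with $\alpha\le r\le\beta$ and $\alpha\le l<\beta$. By (8) and (9), its entries are polynomials in $q$. At $q=0$ it has ones for $r\in\{l,l+1\}$ and zeros elsewhere. Its signed maximal minors therefore form a left null vector whose entries all have order zero. Undoing the scaling gives $w_\alpha,\dots,w_\beta$ with
$$\operatorname{ord}w_r=\psi_r,\qquad \sum_rw_r\,c[t_r-j_l]=0\quad\text{for all }l\in\mathbb Z .$$

Place the weight $w_r$ on channel $(t_r-j_k)\bmod C$ at instant $t_r$. This is a parity check of $h^\circ$. Define $v[t_r-j_k]=q^{-\mu_k}w_r$, and $v=0$ elsewhere. Then (a) is (9) with $l=k$, and (b) is equation (1) for $g$ at $j=j_k+s-Cm$. ∎

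### Proof of Lemma 5

Reflecting $\Omega$ exchanges the two margins and reverses $\Gamma$. It thus suffices to treat the first $\ell'$ vertices.

Some $k$ has $e_k^+=0$. By (4), every vertex $p\ge G$ is joined to the smaller vertex $p-\gamma_k$. It remains to connect $[0,G-1]$ within $[0,\ell-1]$.

If some $e_k^+=G-1$, then $e_k^-=0$ and $\gamma_k=1$. This gives a path through $[0,m_h-G]$. Since $m_h-G\ge G+C-4\ge G-1$, we are done.

Otherwise, $n-e_k^+\ge\ell-1$ for all $k$. Label each vertex of $[0,\ell-1]$ by its component in the induced subgraph. For every $k$, the suffix of this word starting at $e_k^-$ has period $\gamma_k$. Theorem 1 yields the following rule: if the whole word has period $\pi$ and
$$\ell-e_k^--\gamma_k\ge\pi-1, \tag{10}$$
then it has period $\gcd(\pi,\gamma_k)$. Indeed, the suffix has that period and contains $\pi$ consecutive letters.

Choose $k$ with $\xi_k<\xi_l$ for all $l<k$. Then $e_k^-=0$, so the word has period $\gamma_k\le G$. Moreover,
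$$e_{k-1}^-+\gamma_{k-1}=C+\xi_k-\min_{l<k}\xi_l\le C-1 .$$
Hence (10) holds at index $k-1$ with $\pi=\gamma_k$, and the word has a period $\pi\le\gamma_{k-1}\le C-1$.

By (4), the left side of (10) is at least $C-2$ at every index. We may now apply the rule to each gap in turn. Since their gcd is 1, the word is constant. ∎

### Proof of Lemma 6

A periodic matrix lies in $\mathcal X$ exactly when $(Xx)|_{W_m}$ depends only on $x|_{W_m}$ for every $m$. Hence $\mathcal X$ is an algebra. The intersection of the windows containing $i$ is
$$\big[\,i-((i+n)\bmod D),\ \ i+((-i)\bmod D)\,\big].$$
This gives the bandwidth. Summing its size over one period gives the dimension $D+D(D-1)=D^2$.

For $X\in\mathcal X$, the matrix $T_hX$ is periodic and its rows at instant $Dm$ are supported in $W_m$. It therefore equals $T_g$ for a bank $g$, and each unit gives a pair with the same data.

Conversely, let $T_gx'=T_hx$. By Lemma 1, $g\in\mathcal N(h)$. Hence $T_g\delta_j=T_hx_j$ for some $x_j$, which is unique by Lemma 3. These data vanish at every instant $Dm$ with $j\notin W_m$, and such $m$ form two half-lines. Here $\xi_k$ is decreasing, so Lemma 3 applies to every run of instants of a fixed sufficient length. Thus $x_j$ vanishes on each window that does not contain $j$.

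The matrix $X$ with columns $x_j$ is periodic by uniqueness, so $X\in\mathcal X$ and $T_g=T_hX$. Injectivity gives $Xx'=x$. If $X$ were not a unit, some nonzero $X'\in\mathcal X$ would satisfy $X'X=0$. Then $X'x=0$, contrary to richness. ∎
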